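# Corners of the control domain and the growth of the minimum effort for the Poisson equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal $L^\infty$ bound $c_\alpha$ in the minimum effort problem for the Poisson equation depends on the shape of the control domain as the cost parameter $\alpha$ tends to zero. The control acts on a Lipschitz set compactly contained in the domain, and the target is of class $C^2$ near the closure of this set. The limit problem describes a clamped plate. We prove that $c_\alpha=O(\alpha^{-2/5})$ if and only if the bending moment along the clamped edge belongs to $L^{5/2}$, and in this case we compute the limit of $\alpha^{2/5}c_\alpha$. For polygons in the plane there is a critical angle $\theta_*\approx114.9^\circ$. The bound $O(\alpha^{-2/5})$ holds if all interior angles exceed $\theta_*$. If the smallest angle is below $\theta_*$, then for all targets outside a proper linear subspace $c_\alpha\sim C\alpha^{-(3-s)/6}$, where $s\in(\frac12,\frac35)$ is the singular exponent of the plate at the sharpest corners. At the critical angle a logarithmic factor appears for such targets.

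**Mathematics Subject Classification.** 49J20, 49K20, 35B25, 35J40.

**Keywords and phrases.** Minimum effort, $L^\infty$ control cost, control domain, corner singularity, clamped plate.

## 1. Introduction

The subject of this paper is the minimum effort problem

$$
\begin{cases}\displaystyle\min_{u\in L^\infty(\omega)}\ \frac12\|y-z\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^\infty(\omega)}^2\\[4pt] \text{s.t. } -\Delta y=\chi_\omega u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\end{cases}\tag{1.1}
$$

for small $\alpha>0$. Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain that is convex or of class $C^{1,1}$. The control domain $\omega$ is a nonempty open set, possibly disconnected, with $\overline\omega\subset\Omega$ and Lipschitz boundary $\Gamma$. The target $z\in L^2(\Omega)$ is of class $C^2$ in a neighborhood of $\overline\omega$. By strict convexity, (1.1) has a unique solution $u_\alpha$. We call $c_\alpha=\|u_\alpha\|_{L^\infty(\omega)}$ the *effort*.

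Clason, Ito and Kunisch [3] analyzed and solved numerically problems of this type for fixed $\alpha$. In their last experiment they take $z\equiv1$ and a pure diffusion operator, and let the control act on one, four or nine squares of total area one. The effort increases with the number of squares. Subdividing the control domain increases both its perimeter and its number of corners, which suggests a question: *when accurate tracking is demanded, is the effort determined by the edges of the control domain or by its corners?*

We show that the answer depends on the angles. As $\alpha\to0$, the optimal states converge to a function that equals $z$ in $\omega$ and is harmonic outside $\overline\omega$. Its jump $g$ across $\Gamma$ is the bending moment of a plate clamped along $\Gamma$. Theorem 3.2 states that $c_\alpha=O(\alpha^{-2/5})$ if and only if $g\in L^{5/2}(\Gamma)$, and that in this case

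$$
\lim_{\alpha\to0}\alpha^{2/5}c_\alpha=\Big(\frac\Phi4\int_\Gamma|g|^{5/2}\,dS\Big)^{2/5},\tag{1.2}
$$

where $\Phi\approx0.764$ is an optimal value in Fuller's problem. For polygons in the plane, Theorem 4.2 shows that (1.2) holds if all interior angles exceed

$$
\theta_*=2\pi-5\arcsin\sqrt{\frac{10-\sqrt{10}}{12}}\approx114.9^\circ .\tag{1.3}
$$

If the smallest angle is at most $\theta_*$ and one of the corresponding corner coefficients of the plate is nonzero, the effort grows faster. Its leading term, which we determine, then comes from the sharpest corners alone. For generic targets, regular hexagons therefore obey the same law as discs, whereas regular pentagons and squares do not. The exponent of the optimal value for a quadratic control cost has no such transition (Remark 3.4).

Minimum effort problems go back to Neustadt [15]; see also [9]. Vanishing quadratic control costs are a classical singular perturbation [12]. Rates for this limit are known in terms of the smoothness of the target when the control acts on all of $\Omega$ [14], and under source and measure conditions when the control bounds are fixed [5]. The placement of actuators for minimum norm controls of the heat equation is studied in [8], and the effect of corners of $\Omega$ on the regularity of boundary controls in [1]. We know of no earlier result on the growth of $c_\alpha$ in (1.1), or on a critical angle for a control domain. Our proofs use the $L^1$ duality noted in [3, Rem. 3.2], the solution of Fuller's problem [7, 19], boundary estimates for harmonic functions [4, 17], and the corner expansions of [2, 11].

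Section 2 introduces the limit problem and a dual formulation. Lipschitz control domains are treated in Section 3 and polygons in Section 4. Two technical proofs are given in the appendices.

## 2. Limit problem and dual formulation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, $\nu$ for the outer normal of $\omega$, and $G=\Omega\setminus\overline\omega$. The notation $a\sim b$ means $a/b\to1$. Let

$$
X=H^2(\Omega)\cap H^1_0(\Omega),\qquad X_0=\{q\in X: q=0\text{ in }\omega\}.
$$

The assumption on $\Omega$ makes $\Delta:X\to L^2(\Omega)$ an isomorphism.

Let $\mathcal R$ be the space of all states generated by controls $u\in L^\infty(\omega)$. Since $\langle y,-\Delta q\rangle=\int_\omega uq$ for $q\in X$, we have $\mathcal R^\perp=\Delta X_0$. The projection of $z$ onto $\overline{\mathcal R}$ is therefore $y_0=z+\Delta p_0$, where $p_0\in X_0$ solves

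$$
\langle\Delta p_0+z,\Delta v\rangle=0\qquad\text{for all }v\in X_0.\tag{2.1}
$$

In $G$, this is the equation $\Delta^2p_0=-\Delta z$ of a plate clamped along $\Gamma$. The function $y_0$ equals $z$ in $\omega$ and is harmonic in $G$. For $c>0$ set

$$
E(c)=\min\big\{\|y-y_0\|^2:\ y\text{ is the state of a control with }\|u\|_{L^\infty(\omega)}\le c\big\}.
$$

This function is convex and nonincreasing, and it tends to zero as $c\to\infty$. For $y\in\mathcal R$ we have $\|y-z\|^2=\|y-y_0\|^2+\|y_0-z\|^2$, so $c_\alpha$ minimizes $E(c)+\alpha c^2$.

We study $E$ through the functionals

$$
T(q)=-\langle y_0,\Delta q\rangle,\qquad I_c(q)=\|\Delta q\|^2+2c\|q\|_{L^1(\omega)}.
$$

**Lemma 2.1.** *Let $y_c$ be the minimizer in the definition of $E(c)$, and let $q_c\in X$ solve $-\Delta q_c=y_0-y_c$. Then*

$$
E(c)=\max_{q\in X}\big(2T(q)-I_c(q)\big)=2T(q_c)-I_c(q_c),\qquad E(c)\le I_c(q_c)\le2T(q_c).\tag{2.2}
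$$

*If finitely many functions $\zeta_j\in C_c^\infty(\Omega;[0,1])$ have disjoint supports, then*

$$
\sum_jI_c(\zeta_jq_c)\le(1+o(1))\,I_c(q_c)\qquad\text{as }c\to\infty.\tag{2.3}
$$

*Proof.* For $q\in X$ and the control $u_c$ of $y_c$ we have $T(q)=\langle\Delta q_c,\Delta q\rangle+\int_\omega u_cq$. Since $E(c)=\|\Delta q_c\|^2$, this gives $2T(q)\le E(c)+I_c(q)$. The optimality condition for $u_c$ is $\int_\omega u_cq_c=c\|q_c\|_{L^1(\omega)}$, so equality holds for $q=q_c$. This proves (2.2).

We may assume $q_c\neq0$. We have $c\|q_c\|_{L^1(\omega)}\le T(q_c)\le\|y_0\|\,\|\Delta q_c\|$ and $\Delta q_c\perp\Delta X_0$. Every weak limit of $q_c/\|\Delta q_c\|$ in $X$ thus lies in $X_0$ and is orthogonal to $X_0$, and so it vanishes. By compactness, $\|q_c\|_{H^1(\Omega)}=o(\|\Delta q_c\|)$. Now (2.3) follows from $\|\Delta(\zeta_jq_c)\|\le\|\zeta_j\Delta q_c\|+C\|q_c\|_{H^1(\Omega)}$. ∎

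For $0<\tau<1$ and $q\in X$, put

$$
N_\tau(q)=\|\Delta q\|^{1-\tau}\|q\|_{L^1(\omega)}^\tau,\qquad\text{so that}\qquad N_\tau(q)\le c^{-\tau}I_c(q)^{(1+\tau)/2}.\tag{2.4}
$$

Together with (2.2), this yields the implication

$$
|T|\le CN_\tau\ \text{ on }X\quad\Longrightarrow\quad E(c)\le I_c(q_c)\le C'c^{-2\tau/(1-\tau)}.\tag{2.5}
$$

Bounds of this form will come from the following trace inequalities.

**Lemma 2.2.** *For all $q\in X$,*

$$
\big\||q|+|\nabla q|\big\|_{L^{5/3}(\Gamma)}\le CN_{1/5}(q),\qquad \|q\|_{L^{5/4}(\Gamma)}\le CN_{3/5}(q),\qquad \big\||q|+|\nabla q|\big\|_{L^2(\Gamma)}\le CN_{1/(n+4)}(q).
$$

*Proof.* On a fixed interval $(0,\delta)$, the Gagliardo–Nirenberg inequalities give

$$
\big(|v(0)|+|v'(0)|\big)^{5/3}\le C\|v\|_{H^2}^{4/3}\|v\|_{L^1}^{1/3},\qquad |v(0)|^{5/4}\le C\|v\|_{H^2}^{1/2}\|v\|_{L^1}^{3/4}.
$$

In each chart of $\Gamma$ there are $n$ independent directions that point into $\omega$ and are uniformly transversal to $\Gamma$. Apply these inequalities on segments in those directions, integrate over $\Gamma$, and use Hölder's inequality. This gives the first two estimates. The third follows from $\|w\|_{L^2(\Gamma)}^2\le C\|w\|_{H^1(\omega)}\|w\|_{L^2(\omega)}$ and $\|q\|_{H^1(\omega)}\le CN_{2/(n+4)}(q)$. ∎

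Next we express $T$ through the bending moment on $\Gamma$. Square integrability of the moment on Lipschitz boundaries is a known property of plates (cf. [18]). The form needed here is proved in Appendix A.

**Proposition 2.3.** *The function $\Delta p_0=y_0-z$ has a nontangential limit $g\in L^2(\Gamma)$ from $G$. There is a bounded linear functional $L$ on $W^{1,2}(\Gamma)$ such that*

$$
T(q)=\int_\Gamma g\,\partial_\nu q\,dS+L(q|_\Gamma)-\int_\omega q\,\Delta z\qquad\text{for all }q\in X.\tag{2.6}
$$

*If $g\in L^{5/2}(\Gamma)$, then $L$ is bounded on $W^{1,5/3}(\Gamma)$.*

Finally, the behavior of $E$ determines that of the effort.

**Lemma 2.4.** *Let $m>0$.*

(i) *If $E(c)\sim Kc^{-m}(\log c)^k$ with $0<K<\infty$ and $k\in\{0,1\}$, then*

$$
c_\alpha^{m+2}\sim\frac{mK}{2\alpha}\Big(\frac{\log(1/\alpha)}{m+2}\Big)^k .
$$

(ii) *$E(c)=O(c^{-m})$ if and only if $c_\alpha=O(\alpha^{-1/(m+2)})$. If $E(c)=o(c^{-m})$, then $c_\alpha=o(\alpha^{-1/(m+2)})$.*

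*Proof.* (i) Define $t_\alpha$ by setting $t_\alpha^{m+2}$ equal to the right-hand side. The convex functions $t\mapsto E(tt_\alpha)/(\alpha t_\alpha^2)+t^2$ converge pointwise to $\frac2mt^{-m}+t^2$, whose only minimizer is $t=1$. Hence their minimizers $c_\alpha/t_\alpha$ tend to $1$.

(ii) Let $j(\alpha)=E(c_\alpha)+\alpha c_\alpha^2$. The bounds on $c_\alpha$ follow from $\alpha c_\alpha^2\le E(c)+\alpha c^2$ with $c=t\alpha^{-1/(m+2)}$ and arbitrary $t>0$.

Conversely, suppose that $c_\alpha\le M\alpha^{-1/(m+2)}$ for small $\alpha$. We have $j(2\alpha)\le j(\alpha)+\alpha c_\alpha^2$ and $j(0+)=0$. Summing over the values $2^{-i}\alpha$ gives $j(\alpha)\le C\alpha^{m/(m+2)}$. Therefore $E(M\alpha^{-1/(m+2)})\le E(c_\alpha)\le C\alpha^{m/(m+2)}$. ∎

## 3. Lipschitz control domains

The boundary layer along $\Gamma$ is governed by Fuller's problem

$$
\Phi=\min\Big\{\int_0^\infty\xi^2\,dt:\ |\xi''|\le1,\ \xi(0)=1,\ \xi'(0)=0\Big\}\approx0.764 .
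$$

We use two classical facts [7, 19]. The minimizer $\xi$ vanishes after a finite time $t_*$. The adjoint function $Q_0$, defined by $Q_0''=-\xi$ and $Q_0=0$ on $[t_*,\infty)$, satisfies $\xi''Q_0=|Q_0|$ almost everywhere.

The first fact implies, for $v\in H^2(0,\delta)$ and $a\in\mathbb R$,

$$
2|a|\,|v'(0)|\le\int_0^\delta\big(|v''|^2+2c|v|\big)\,dt+\Phi|a|^{5/2}c^{-1/2}\qquad\text{if }|a|t_*^2\le c\delta^2.\tag{3.1}
$$

Indeed, for $a\ne0$ the function $x(t)=a\,\xi\big(t\sqrt{c/|a|}\big)$ satisfies $|x''|\le c$, $\int x^2=\Phi|a|^{5/2}c^{-1/2}$ and $av'(0)=\int(x''v-xv'')$.

The second fact gives $Q_0'(0)=\Phi+\int_0^\infty|Q_0|$ after two integrations by parts. Extend $Q_0$ affinely to $t<0$ and cut it off on $(-2R,-R)$. This adds $O(1/R)$ to $\int|Q_0''|^2$. After mollification we obtain, for every $\varepsilon>0$, a function $Q\in C_c^\infty(\mathbb R)$ with

$$
2Q'(0)-\int_{\mathbb R}|Q''|^2\,dt-2\int_0^\infty|Q|\,dt\ge\Phi-\varepsilon.\tag{3.2}
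$$

From this profile we build test functions for (2.2).

**Lemma 3.1.** *Let $g\in L^2(\Gamma)$ be arbitrary, let $O\subset\Omega$ be open, and let $M<\Phi\int_{\Gamma\cap O}|g|^{5/2}dS$. For all large $c$ there is $v_c\in C_c^\infty(O)$ with*

$$
2\int_\Gamma g\,\partial_\nu v_c\,dS-I_c(v_c)\ge Mc^{-1/2}.
$$

*Moreover, $I_c(v_c)\le Cc^{-1/2}$, $|v_c|\le Cc^{-1}$ and $|\nabla v_c|\le Cc^{-1/2}$, with $C$ independent of $c$.*

*Proof.* Choose finitely many disjoint compact subsets of $\Gamma\cap O$ on whose union the integral of $|g|^{5/2}$ exceeds $M/\Phi$. We may require that each lies in one chart and that $g$ and $1/g$ are bounded on it. The test functions for different sets will have disjoint supports, so it suffices to treat one such set $K$.

Near $K$, write $\omega=\{x_n>f(x')\}$ with $f$ Lipschitz. Let $J=(1+|\nabla f|^2)^{1/2}$, let $K'$ be the projection of $K$, and regard $g$ as a function of $x'$. Put $\ell=c^{-1/2}$, and let $f_\ell$ be the mollification of $f$ at scale $\ell$ with an even kernel. The quantities

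$$
(f_\ell-f)/\ell,\qquad \nabla f_\ell-\nabla f,\qquad \ell D^2f_\ell
$$

are uniformly bounded, and they tend to zero at every point where $f$ is differentiable.

For a smooth, compactly supported $\Psi(x',t)$ with $x'$-support close to $K'$, set

$$
v_c(x)=\ell^2\,\Psi\big(x',(x_n-f_\ell(x'))/\ell\big).
$$

This function satisfies the three stated bounds. Since $\nu=(\nabla f,-1)/J$ and $dS=J\,dx'$, dominated convergence shows that $\ell^{-1}\big(2\int_\Gamma g\,\partial_\nu v_c\,dS-I_c(v_c)\big)$ tends to

$$
\int\Big(-2gJ^2\Psi_t(x',0)-J^4\int_{\mathbb R}\Psi_{tt}^2\,dt-2\int_0^\infty|\Psi|\,dt\Big)dx'.\tag{3.3}
$$

For $\Psi=-\chi_{K'}\,g|g|\,Q\big(t/(J|g|^{1/2})\big)$, the expression (3.3) is at least $(\Phi-\varepsilon)\int_K|g|^{5/2}dS$ by (3.2). Mollifying this $\Psi$ in $x'$ makes it smooth and changes (3.3) by an arbitrarily small amount. ∎

**Theorem 3.2.** *Under the assumptions of Section 1, and with $g$ from Proposition 2.3,*

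$$
\lim_{c\to\infty}c^{1/2}E(c)=\Phi\int_\Gamma|g|^{5/2}\,dS\in[0,\infty].\tag{3.4}
$$

*If $g\in L^{5/2}(\Gamma)$, then (1.2) holds. Otherwise $\alpha^{2/5}c_\alpha$ is unbounded as $\alpha\to0$. In either case $c_\alpha=O(\alpha^{-(n+3)/(2n+8)})$.*

*Proof.* By (2.6) and Lemma 2.2 we have $|T|\le CN_{1/(n+4)}$. Hence $E(c)=O(c^{-2/(n+3)})$ by (2.5), and Lemma 2.4 gives the last assertion. The same lemma derives the other statements on $c_\alpha$ from (3.4), which we now prove.

*Lower bound.* Take $v_c$ from Lemma 3.1 with $O=\Omega$. The functions $c^{1/2}v_c$ are bounded in $W^{1,2}(\Gamma)$ and tend to zero uniformly. They thus tend to zero weakly in $W^{1,2}(\Gamma)$, and (2.6) gives

$$
T(v_c)=\int_\Gamma g\,\partial_\nu v_c\,dS+o(c^{-1/2}).
$$

Inserting $v_c$ in (2.2) yields $\liminf c^{1/2}E(c)\ge M$ for every $M$ below the right-hand side of (3.4).

*Upper bound.* Let $g\in L^{5/2}(\Gamma)$. Then $|T|\le CN_{1/5}$ by Proposition 2.3 and Lemma 2.2, so $I_c(q_c)=O(c^{-1/2})$ by (2.5). From (2.4) and Lemma 2.2 we obtain

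$$
\big\||q_c|+|\nabla q_c|\big\|_{L^{5/3}(\Gamma)}=O(c^{-1/2}),\qquad\|q_c\|_{L^{5/4}(\Gamma)}=O(c^{-1}).\tag{3.5}
$$

Thus $c^{1/2}q_c$ tends to zero weakly in $W^{1,5/3}(\Gamma)$. Since also $\|q_c\|_{L^1(\omega)}=O(c^{-3/2})$, we find

$$
T(q_c)=\int_\Gamma g\,\partial_\nu q_c\,dS+o(c^{-1/2}).\tag{3.6}
$$

Fix $\varepsilon>0$. At almost every $x\in\Gamma$ there is a tangent plane. At such a point, $x-te\in\omega$ for small $t>0$ whenever $e\cdot\nu(x)>0$. Approximating $g$ and $\nu$ by simple functions and using inner regularity, we find $\delta>0$, finitely many disjoint compact sets $K_i\subset\Gamma$, numbers $g_i$ and unit vectors $e_i$ with the following properties:

- $e_i\cdot\nu(x)>0$ and $x-te_i\in\omega$ for $x\in K_i$ and $0<t<\delta$;
- the field $F=\sum_ig_i(e_i\cdot\nu)e_i\chi_{K_i}$ satisfies $\|F-g\nu\|_{L^{5/2}(\Gamma)}\le\varepsilon$;
- $\sum_i\int_{K_i}|g_i|^{5/2}dS\le\int_\Gamma|g|^{5/2}dS+\varepsilon$.

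The map $(x,t)\mapsto x-te_i$ is injective on $K_i\times(0,\delta)$, because no segment can contain the base point of another. Its Jacobian is $e_i\cdot\nu$. After decreasing $\delta$, the images for different $i$ are disjoint.

For large $c$, apply (3.1) with $a=g_i$ on each segment and integrate with respect to $(e_i\cdot\nu)\,dS$. This gives

$$
2\int_\Gamma F\cdot\nabla q_c\,dS\le\int_\omega\big(|D^2q_c|^2+2c|q_c|\big)+\Phi c^{-1/2}\Big(\int_\Gamma|g|^{5/2}dS+\varepsilon\Big).
$$

Let $\zeta\in C_c^\infty(\Omega;[0,1])$ equal $1$ on $\omega$. Since $\|D^2(\zeta q_c)\|=\|\Delta(\zeta q_c)\|$, the first term on the right is at most $I_c(\zeta q_c)$. By (2.3), this is at most $I_c(q_c)+o(c^{-1/2})$. Combining the estimate with (2.2), (3.5) and (3.6), we obtain

$$
\limsup_{c\to\infty}c^{1/2}E(c)\le\Phi\int_\Gamma|g|^{5/2}dS+C\varepsilon,
$$

with $C$ independent of $\varepsilon$. ∎

**Remark 3.3.** If $\Gamma$ is smooth, then $g$ is bounded by elliptic regularity, and (1.2) holds. For the target $z\equiv1$ we have $g\not\equiv0$ for every $\omega$. Otherwise $y_0|_G$ would be the harmonic function with values $1$ on $\Gamma$ and $0$ on $\partial\Omega$. Then $\int_G(1-y_0)y_0>0$, which contradicts $\langle z-y_0,y_0\rangle=0$.

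**Remark 3.4.** Suppose that the control cost in (1.1) is replaced by $\frac\alpha2\|u\|_{L^2(\omega)}^2$. The optimal value then exceeds its limit by

$$
\tfrac12\max_{q\in X}\big(2T(q)-\|\Delta q\|^2-\alpha^{-1}\|q\|_{L^2(\omega)}^2\big).
$$

By (2.6) and the inequality $\||q|+|\nabla q|\|_{L^2(\Gamma)}\le C\|\Delta q\|^{3/4}\|q\|_{L^2(\omega)}^{1/4}$, this excess is $O(\alpha^{1/4})$. If $g\not\equiv0$, a small multiple of $v_c$ with $c=\alpha^{-1/2}$ gives a lower bound of the same order. For the quadratic cost, the exponent is thus the same for all Lipschitz control domains.

## 4. Polygonal control domains

In this section $n=2$, and $\Gamma$ consists of finitely many disjoint simple closed polygons. We denote the vertices by $a_j$, the interior angles of $\omega$ by $\theta_j$, and the distance to the set of vertices by $d$.

### 4.1. Corner singularities

For $0<\theta<\pi$ put $\Theta=2\pi-\theta$. In polar coordinates, let $\Sigma=\{|\varphi|<\Theta/2\}$, and let $\mathcal C$ be the complementary sector of opening $\theta$. Let $s=s(\theta)$ be the root of

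$$
\sin(s\Theta)+s\sin\Theta=0\tag{4.1}
$$

in $(\frac12,\frac\pi\Theta)$. It exists and is unique, because the left-hand side is concave on $[0,\frac\pi\Theta]$, positive at $\frac12$ and negative at $\frac\pi\Theta$.

At the root, the $s$-derivative of the left-hand side is negative. So is its $\Theta$-derivative $2s\cos\frac{(1+s)\Theta}2\cos\frac{(1-s)\Theta}2$. Hence $s(\theta)$ is continuous and strictly increasing, and $s(0+)=\frac12$. For $s=\frac35$ and $w=\sin^2(\Theta/5)$, equation (4.1) reduces to $24w^2-40w+15=0$. Thus $s(\theta_*)=\frac35$ for the angle in (1.3).

By (4.1), the biharmonic function

$$
P_\theta=\frac{r^{1+s}}{4s}\left(\frac{\cos(1-s)\varphi}{\cos\frac{(1-s)\Theta}2}-\frac{\cos(1+s)\varphi}{\cos\frac{(1+s)\Theta}2}\right)
$$

is clamped on $\partial\Sigma$. Its Laplacian

$$
h_\theta=r^{s-1}\,\frac{\cos(1-s)\varphi}{\cos\frac{(1-s)\Theta}2}
$$

equals $r^{s-1}$ on both edges.

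We use the following form of the corner expansion for clamped plates with bounded load; see [2, 11], and [6] for the location of the exponents. The function $\Delta p_0|_G$ is of class $C^1$ up to the open edges. If $\theta_j<\pi$, there are $k_j\in\mathbb R$, depending linearly on $z$, and $\sigma\in(s(\theta_j),1)$ such that

$$
|\Delta p_0-k_jh_{\theta_j}|+r\,|\nabla(\Delta p_0-k_jh_{\theta_j})|\le Cr^{\sigma-1}\tag{4.2}
$$

in $G$ near $a_j$, in local coordinates. If $\theta_j>\pi$, the same estimate holds for every $\sigma<1$ with the singular term omitted. We call $k_j$ the *corner coefficient* at $a_j$.

From now on, $\theta<\pi$ is the smallest interior angle, $s=s(\theta)$, and $\mathcal V=\{j:\theta_j=\theta\}$. For compactly supported $v\in H^2(\mathbb R^2)$, define

$$
T_\theta(v)=-\int_\Sigma h_\theta\,\Delta v.
$$

Fix cutoffs $\zeta_j\in C_c^\infty(\Omega;[0,1])$ that equal $1$ near $a_j$ and are supported in disjoint discs in which $\omega$ coincides with a sector. In the expression $T_\theta(\zeta_jq)$ we use the local coordinates at $a_j$. Finally, set

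$$
W_\sigma(q)=\int_\Gamma d^{\sigma-1}(|q|+|\nabla q|)\,dS .
$$

**Lemma 4.1.** *With $\beta=\tan\frac{(1-s)\Theta}2$ and $\nu$ the outer normal of $\mathcal C$,*

$$
T_\theta(v)=\int_{\partial\mathcal C}r^{s-1}(\partial_\nu v-\beta\,\partial_rv)\,dS.\tag{4.3}
$$

*There is $\sigma\in(s,1)$ such that, for all $q\in X$,*

$$
T(q)=\sum_{j\in\mathcal V}k_jT_\theta(\zeta_jq)+R(q),\qquad |R(q)|\le CW_\sigma(q)+C\|q\|_{L^1(\omega)}.\tag{4.4}
$$

*Proof.* Let $f$ be harmonic in a sector near its vertex, with $|f|+r|\nabla f|\le Cr^{\mu-1}$ for some $\frac12<\mu<1$. A harmonic conjugate $\tilde f$ satisfies $|\tilde f|\le Cr^{\mu-1}$. By the Cauchy–Riemann equations,

$$
f\Delta v=\partial_1(fv_{x_1}-\tilde fv_{x_2})+\partial_2(fv_{x_2}+\tilde fv_{x_1}).
$$

For smooth $v$ supported near the vertex, the divergence theorem expresses $\int f\Delta v$ as an integral over the two edges. The integrand consists of $f\partial_\nu v$ and $\tilde f\partial_rv$, up to signs, and a small arc of radius $\rho$ around the vertex contributes only $O(\rho^\mu)$. Since $\mu>\frac12$, the identity extends to $v\in H^2$ by density. For $f=h_\theta$ it is (4.3).

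Now choose $\sigma>s$ so that (4.2) holds at the vertices in $\mathcal V$, and holds without the singular term at all other vertices. This is possible because $s(\cdot)$ is strictly increasing. Split

$$
q=\sum_j\zeta_jq+\Big(1-\sum_j\zeta_j\Big)q,
$$

where the sums run over all vertices. Apply the identity above with $v=\zeta_jq$, taking $f=y_0-k_jh_\theta$ for $j\in\mathcal V$ and $f=y_0$ otherwise. For the last piece of $q$, use Green's formula in $G$. For $\int_\omega z\Delta q$, use Green's formula in $\omega$. All terms other than $k_jT_\theta(\zeta_jq)$ are then bounded as in (4.4). ∎

We record the estimates for $W_\sigma$ that follow from Lemma 2.2 and Hölder's inequality. For $\frac12<\sigma<\frac35$ and $\rho>0$,

$$
\begin{aligned}
\int_{\Gamma\cap\{d<\rho\}}d^{\sigma-1}(|q|+|\nabla q|)\,dS&\le C\rho^{\sigma-1/2}N_{1/6}(q),\\
\int_{\Gamma\cap\{d>\rho\}}d^{\sigma-1}(|q|+|\nabla q|)\,dS&\le C\rho^{\sigma-3/5}N_{1/5}(q).
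\end{aligned}\tag{4.5}
$$

For $\sigma=\frac35$ and $\rho\le\frac12$, the same holds with $|\log\rho|^{2/5}$ in place of $\rho^{\sigma-3/5}$. For $\sigma>\frac35$ we simply have $W_\sigma\le CN_{1/5}$. The choice $\rho^3=\|q\|_{L^1(\omega)}/\|\Delta q\|$ in (4.5) gives

$$
W_\sigma(q)\le CN_{\sigma/3}(q)\qquad\text{for }\tfrac12<\sigma<\tfrac35.\tag{4.6}
$$

### 4.2. Growth of the effort

The contribution of a sharp corner is measured by a constant that depends only on its angle:

$$
\kappa(\theta)=\sup\Big\{2T_\theta(v)-\|\Delta v\|_{L^2(\mathbb R^2)}^2-2\|v\|_{L^1(\mathcal C)}:\ v\in H^2(\mathbb R^2),\ \operatorname{supp}v\text{ compact}\Big\}.
$$

**Theorem 4.2.** *Let $\omega$ be polygonal with smallest interior angle $\theta$, and let $s=s(\theta)$.*

(i) *If $\theta>\theta_*$, then $g\in L^{5/2}(\Gamma)$ and (1.2) holds.*

(ii) *If $\theta=\theta_*$ and $k_j\ne0$ for some $j\in\mathcal V$, then*

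$$
E(c)\sim\frac{5\Phi}6\sum_{j\in\mathcal V}|k_j|^{5/2}\,\frac{\log c}{c^{1/2}},\qquad c_\alpha\sim\Big(\frac\Phi{12}\sum_{j\in\mathcal V}|k_j|^{5/2}\,\frac{\log(1/\alpha)}\alpha\Big)^{2/5}.
$$

(iii) *If $\theta<\theta_*$, then $0<\kappa(\theta)<\infty$. If in addition $k_j\neq0$ for some $j\in\mathcal V$, then*

$$
E(c)\sim\kappa(\theta)\sum_{j\in\mathcal V}|k_j|^{\frac6{3-s}}\,c^{-\frac{2s}{3-s}},\qquad c_\alpha\sim\Big(\frac{s\,\kappa(\theta)}{(3-s)\,\alpha}\sum_{j\in\mathcal V}|k_j|^{\frac6{3-s}}\Big)^{\frac{3-s}6}.
$$

*Proof.* In case (i) we have $|g|\le Cd^{s-1}$ with $s>\frac35$, so Theorem 3.2 applies. In the other cases it suffices, by Lemma 2.4, to prove the formulas for $E$. Case (ii) is treated in Appendix B.

Let $\theta<\theta_*$, so that $\frac12<s<\frac35$, and put $m=2s/(3-s)$.

*The constant $\kappa$.* If $v$ is supported in a small disc about the vertex, then (4.3) and (4.6) give

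$$
|T_\theta(v)|\le C\|\Delta v\|_{L^2(\mathbb R^2)}^{1-s/3}\|v\|_{L^1(\mathcal C)}^{s/3}.
$$

When $v$ is replaced by $v(\cdot/\lambda)$, both sides are multiplied by $\lambda^{s-1}$. The inequality therefore holds for every compactly supported $v$, and Young's inequality gives $\kappa<\infty$.

Suppose that $\kappa=0$. Replacing $v$ by $tv$ with $t\to0$ gives $|T_\theta(v)|\le\|v\|_{L^1(\mathcal C)}$, so the distribution $T_\theta$ is a bounded function. By (4.3), however, it is nonzero and supported on a null set. Hence $\kappa>0$.

*Scaling.* For $k\neq0$, the substitution

$$
v=\operatorname{sign}(k)\,c\lambda^4\,w(\cdot/\lambda),\qquad\lambda=(|k|/c)^{1/(3-s)},\tag{4.7}
$$

multiplies each of the three terms in the definition of $\kappa$ by $c^2\lambda^6$:

$$
\begin{aligned}
&2kT_\theta(v)-\|\Delta v\|^2_{L^2(\mathbb R^2)}-2c\|v\|_{L^1(\mathcal C)}\\
&\qquad=|k|^{\frac6{3-s}}c^{-m}\Big(2T_\theta(w)-\|\Delta w\|^2_{L^2(\mathbb R^2)}-2\|w\|_{L^1(\mathcal C)}\Big).
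\end{aligned}\tag{4.8}
$$

*The remainder.* We may decrease $\sigma$ in (4.4) so that $s<\sigma<\frac35$. By (4.6), we then have $|R|\le CN_{\sigma/3}$ and $|T|\le CN_{s/3}$. The second bound and (2.5) give $I_c(q_c)=O(c^{-m})$.

The exponent $\tau+m(1+\tau)/2$ is increasing in $\tau$ and equals $m$ at $\tau=s/3$. The first bound and (2.4) thus show that

$$
R(v_c)=o(c^{-m})\qquad\text{for every family }v_c\in X\text{ with }I_c(v_c)=O(c^{-m}).\tag{4.9}
$$

*Upper bound.* By (4.8),

$$
2k_jT_\theta(\zeta_jq_c)\le I_c(\zeta_jq_c)+\kappa\,|k_j|^{\frac6{3-s}}c^{-m}.
$$

Sum over $j\in\mathcal V$ and use (4.4), (2.3) and (4.9). This gives

$$
E(c)=2T(q_c)-I_c(q_c)\le\kappa\sum_{j\in\mathcal V}|k_j|^{\frac6{3-s}}c^{-m}+o(c^{-m}).
$$

*Lower bound.* Fix $w$ that attains the supremum $\kappa$ up to $\varepsilon$. At each $a_j$ with $j\in\mathcal V$ and $k_j\ne0$, place the function (4.7) with $k=k_j$. Let $v_c$ be the sum of these functions. For large $c$, each summand is supported in the corresponding set $\{\zeta_j=1\}$, and $I_c(v_c)=O(c^{-m})$. By (2.2), (4.4), (4.8) and (4.9),

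$$
E(c)\ge(\kappa-\varepsilon)\sum_{j\in\mathcal V}|k_j|^{\frac6{3-s}}c^{-m}+o(c^{-m}).
$$

Letting $\varepsilon\to0$ completes the proof. ∎

The condition on the corner coefficients is generic in the following sense.

**Proposition 4.3.** *The targets with $k_j=0$ for all $j\in\mathcal V$ form a proper linear subspace of the space of admissible targets.*

*Proof.* The coefficients are linear in $z$, so it suffices to find one target with $k_j\neq0$. Fix $j\in\mathcal V$. Let $P=\zeta_jP_\theta$ in $G$ and $P=0$ in $\omega$, so that $P\in X_0$. The function $\Delta^2P|_G$ vanishes near $a_j$ and is smooth up to the edges. It therefore extends to some $f\in C_c^\infty(\Omega)$.

Let $z\in X$ solve $-\Delta z=f$. Then $z$ is smooth in $\Omega$, and $\langle\Delta P+z,\Delta v\rangle=0$ for all $v\in X_0$. Hence $p_0=P$ and $k_j=1$. ∎

**Corollary 4.4.** *For every $\gamma\in(\frac25,\frac5{12})$ there are a convex polygon $\omega$ and a target $z\in C^\infty(\Omega)\cap L^2(\Omega)$ such that $\alpha^\gamma c_\alpha$ has a finite positive limit. In particular, the exponent $\frac5{12}$ that Theorem 3.2 gives for all planar Lipschitz control domains cannot be lowered.*

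*Proof.* As $\theta$ ranges over $(0,\theta_*)$, the number $(3-s(\theta))/6$ ranges over $(\frac25,\frac5{12})$. Take a convex polygon with one angle equal to $\theta$ and all other angles larger, and take the target constructed in Proposition 4.3. ∎

Table 1 lists the exponents for regular polygons, obtained by solving (4.1).

**Table 1.** Rounded exponents in $E(c)\sim Kc^{-m}$ and $c_\alpha\sim C\alpha^{-\gamma}$. The first three rows assume that some $k_j\ne0$, and the last that $g\not\equiv0$.

| Control domain | $s$ | $m$ | $\gamma$ |
|---|---|---|---|
| Equilateral triangle | 0.5122 | 0.412 | 0.4146 |
| Square | 0.5445 | 0.443 | 0.4093 |
| Regular pentagon | 0.5811 | 0.481 | 0.4031 |
| Regular polygon with six or more sides | $>3/5$ | $1/2$ | $2/5$ |

## 5. Conclusion

For the Poisson equation with an interior control domain, the growth of the minimum effort is decided by the integrability of the bending moment of a clamped plate. If the moment lies in $L^{5/2}$, the leading term is an integral over the edge of the control domain. For polygons with an angle below $\theta_*$ and generic targets, it is a sum over the sharpest corners.

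Squares, as used in [3], lie on the second side of this threshold. We have not proved that the corner coefficients are nonzero for the particular target $z\equiv1$. Since the exponents in Table 1 are close to one another, we also make no claim about the values computed in [3] at one fixed $\alpha$. The constant $\kappa(\theta)$ is characterized only variationally, and operators with convection are not covered.

## Appendix A. Proof of Proposition 2.3

We use two results on bounded Lipschitz domains, applied to each component of $G$; see [4, 10, 17], and [13] for disconnected boundaries. A star denotes the nontangential maximal function.

**(D)** For $b\in L^2(\partial G)$ there is a unique harmonic function $\mathcal Pb$ with $(\mathcal Pb)^*\in L^2(\partial G)$ and nontangential limit $b$. It satisfies $\|(\mathcal Pb)^*\|_{L^2}\le C\|b\|_{L^2}$, with a constant that is uniform over uniformly Lipschitz families of domains. Every harmonic $h$ with $h^*\in L^2(\partial G)$ is of this form.

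**(R)** For $1<t\le2$ and $b\in W^{1,t}(\partial G)$, the gradient of the harmonic extension has nontangential limits, and $\|(\nabla\mathcal Pb)^*\|_{L^t}\le C\|b\|_{W^{1,t}}$.

Functions on $\Gamma$ are extended by zero to $\partial\Omega$. By (R), the map $\Lambda b=\partial_\nu\mathcal Pb$ is bounded from $W^{1,t}(\Gamma)$ to $L^t(\Gamma)$ for $t=2$ and $t=\frac53$.

Let $h=y_0|_G$. It is an $L^2$ limit of harmonic functions that vanish on $\partial\Omega$. By local boundary estimates it is continuous and of class $H^1$ up to $\partial\Omega$, and it vanishes there.

*A strip estimate.* We use a translation argument in the manner of [16]. Let $\zeta$ be a cutoff supported in a chart of $\Gamma$ in which $z$ is of class $C^2$, and put $v=\zeta p_0$. For $w\in X_0$ supported in the chart,

$$
\begin{aligned}
\langle\Delta v,\Delta w\rangle={}&\langle\Delta p_0,\Delta(\zeta w)\rangle-\langle\Delta p_0,2\nabla\zeta\cdot\nabla w+w\Delta\zeta\rangle\\
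&-\langle\nabla(2\nabla\zeta\cdot\nabla p_0+p_0\Delta\zeta),\nabla w\rangle .
\end{aligned}
$$

By (2.1), the first term on the right equals $-\langle\Delta z,\zeta w\rangle$. Hence $|\langle\Delta v,\Delta w\rangle|\le C\|w\|_{H^1}$.

Let $e$ be the graph direction of the chart, pointing into $G$, and set $v_t=v(\cdot-te)$. For small $t>0$ we have $v_t\in X_0$ and $\|\Delta v_t\|=\|\Delta v\|$. Therefore

$$
\|\Delta(v_t-v)\|^2=-2\langle\Delta v,\Delta(v_t-v)\rangle\le C\|v_t-v\|_{H^1}\le Ct .
$$

The function $v_t$ vanishes in the strip of height $t$ adjacent to $\Gamma$ in $G$. Covering $\Gamma$ by finitely many charts, we conclude that

$$
\int_{\{x\in G:\ \operatorname{dist}(x,\Gamma)<t\}}h^2\,dx\le Ct.\tag{A.1}
$$

*Boundary values.* Move $\Gamma$ into $G$ by the flow of a smooth transversal vector field. This produces uniformly Lipschitz open sets $G_t$ that exhaust $G$. By (A.1) and Fubini's theorem, $\|h\|_{L^2(\partial G_t)}$ is bounded along a sequence $t\to0$. Applying (D) on these sets and passing to the limit gives $h^*\in L^2(\partial G)$. Thus $h=\mathcal Pb$ for some $b\in L^2(\Gamma)$, and $g=b-z|_\Gamma$.

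*The formula for $T$.* If $b\in W^{1,2}(\Gamma)$ and $q\in X$, then

$$
\int_G\nabla\mathcal Pb\cdot\nabla q=\int_G\nabla\mathcal Pb\cdot\nabla\mathcal P(q|_\Gamma)=-\int_\Gamma b\,\Lambda q\,dS.
$$

Green's formula then gives

$$
-\int_G\mathcal Pb\;\Delta q=\int_\Gamma b\,(\partial_\nu q-\Lambda q)\,dS .
$$

By (D) and (R), both sides are continuous in $b\in L^2(\Gamma)$, so the identity holds for all such $b$. Adding Green's formula for $-\int_\omega z\Delta q$, we obtain (2.6) with

$$
L(q)=\int_\Gamma\big(q\,\partial_\nu z-b\,\Lambda q\big)\,dS .
$$

This functional is bounded on $W^{1,2}(\Gamma)$. If $g\in L^{5/2}(\Gamma)$, then $b\in L^{5/2}(\Gamma)$, and $L$ is bounded on $W^{1,5/3}(\Gamma)$. ∎

## Appendix B. Proof of Theorem 4.2 at the critical angle

Here $s=\frac35$. In (4.4) we have $\sigma>\frac35$, so $|R|\le CN_{1/5}$. By (2.4),

$$
R(v_c)=O\big(c^{-1/2}(\log c)^{3/5}\big)\qquad\text{whenever }I_c(v_c)=O(c^{-1/2}\log c).\tag{B.1}
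$$

*Upper bound.* Let $\rho=Mc^{-5/12}$ with a large fixed constant $M$, and write $I_c(q_c)=c^{-1/2}Y$. From (2.2), (4.3)–(4.5) and (2.4) we get

$$
Y\le CY^{7/12}+C(\log c)^{2/5}Y^{3/5}.
$$

Hence $Y=O(\log c)$, and (B.1) applies to $q_c$.

Fix $j\in\mathcal V$ and let $v=\zeta_jq_c$, which is supported in a fixed disc $\{r<r_0\}$. Split the integral (4.3) by means of a cutoff $\eta(r/\rho)$ that vanishes for $r<\rho$ and equals $1$ for $r>2\rho$. By (4.5), the part containing $1-\eta$ is

$$
O\big(\rho^{1/10}N_{1/6}(q_c)\big)=O\big(c^{-1/2}(\log c)^{7/12}\big).
$$

In the part containing $\eta\,\partial_rv$ we integrate by parts along the edges. By Lemma 2.2, this part is bounded by

$$
C\int_{\partial\mathcal C\cap\{r>\rho\}}r^{-7/5}|v|\,dS\le C\rho^{-6/5}\|q_c\|_{L^{5/4}(\Gamma)}=O\big(c^{-1/2}(\log c)^{4/5}\big).
$$

It remains to estimate the part containing $\eta\,\partial_\nu v$. From each edge point at distance $r$ from the vertex, follow the inner normal up to the bisector of $\mathcal C$. These segments are disjoint and have length $\delta=r\tan(\theta/2)$. If $M$ is large enough, the condition in (3.1) holds with $a=k_jr^{-2/5}$ for all $r>\rho$. Integrating (3.1) over both edges and using $\|D^2v\|=\|\Delta v\|$ gives

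$$
2|k_j|\int_{\partial\mathcal C\cap\{r>\rho\}}r^{-2/5}|\partial_\nu v|\,dS\le I_c(v)+2\Phi|k_j|^{5/2}c^{-1/2}\log\frac{r_0}\rho .
$$

Since $\log(r_0/\rho)=\frac5{12}\log c+O(1)$, summation over $j$ together with (2.2), (2.3), (4.4) and (B.1) proves the upper bound.

*Lower bound.* Fix $\varepsilon>0$ and $j\in\mathcal V$. Choose $r_1>0$ such that $\zeta_j=1$ on $\{r<2r_1\}$. Apply Lemma 3.1 on the annulus $O=\{r_1<r<2r_1\}$, with $k_jr^{-2/5}$ in place of $g$, and call the resulting functions $w_t$, where $t$ is the large parameter. After an integration by parts, the tangential term in (4.3) is $O(t^{-1})$. Hence there is $t_0$ such that, for $t\ge t_0$,

$$
2k_jT_\theta(w_t)-I_t(w_t)\ge\big(2\Phi|k_j|^{5/2}\log2-\varepsilon\big)t^{-1/2},\qquad I_t(w_t)\le Ct^{-1/2}.
$$

For $0<\lambda\le1$ put $t=c\lambda^{12/5}$ and $v=\lambda^{8/5}w_t(\cdot/\lambda)$. Then

$$
T_\theta(v)=\lambda^{6/5}T_\theta(w_t),\qquad I_c(v)=\lambda^{6/5}I_t(w_t),\qquad \lambda^{6/5}t^{-1/2}=c^{-1/2}.
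$$

Use all values $\lambda=2^{-i}$, $i\ge0$, for which $t\ge t_0$. There are $\frac{5\log c}{12\log2}+O(1)$ of them, and the corresponding functions have disjoint supports.

Let $v_c$ be the sum of these functions over $i$ and over $j\in\mathcal V$. Then $I_c(v_c)=O(c^{-1/2}\log c)$. By (2.2), (4.4) and (B.1),

$$
\liminf_{c\to\infty}\frac{c^{1/2}E(c)}{\log c}\ge\frac{5}{12\log2}\sum_{j\in\mathcal V}\big(2\Phi|k_j|^{5/2}\log2-\varepsilon\big).
$$

Letting $\varepsilon\to0$ completes the proof. ∎
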